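# Experience Replay with Exponentially Small Bias: Sharp Rates for Actor-Critics with Regular Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-Critics with experience replay estimate their improvement directions from data generated by earlier policies. Wawrzyński (2009) proved that the randomized-truncated estimator has bounded variance and bias $O(\delta^2)$, where $\delta$ bounds the distance between the current and the earlier policy vectors. We show that, under the same assumptions, its worst-case bias has the exact order $\delta e^{-c/\delta}$, and we identify $c$. This bias is measured at a given state. Relative to the steady-state direction, which the algorithm should follow, the bias can still be of order $\delta$. For uniformly ergodic problems, a sliding window of density ratios reduces it to $O(e^{-c/\delta})$ with the original bound on the range, and to $O(e^{-c/\delta^2})$ with the original bound on the variance. We then let the parameters depend on the replayed data. With $N$ stored transitions, the mean update is accurate to $N^{-1/\xi}$ up to logarithms, for an explicit $\xi$ whose form changes at a critical $\delta$. Asymptotic unbiasedness therefore does not require $\delta\to0$. Lower bounds show that the exponents are optimal over the uniformly ergodic problems with a given mixing rate.

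*Key words:* reinforcement learning, experience replay, truncated importance sampling, minimax rates

## 1. Introduction

An agent that learns to control a physical system has few observations and much time to process them. Experience replay (Lin, 1992) uses that time to repeat the learning updates on stored transitions. In an Actor-Critic these updates need a correction, because the stored actions come from policies that are no longer in use.

Wawrzyński (2009) made this correction with truncated products of density ratios. For regular policies, his Propositions 4 and 5 bound the variance by a constant and the bias by $c\delta^2$. These bounds concern a given initial state and given parameters. In the algorithm, however, the replayed states also come from old policies, and the parameters are computed from the replayed data. The passage from the two propositions to the algorithm is informal and requires $\delta\to0$.

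One line of later work studies truncation itself (Ionides, 2008). Papini et al. (2019), Metelli et al. (2021) and Liang et al. (2025) bound its bias and variance by moments of the density ratio, which they take as given. We use the same elementary moment inequalities.

A second line studies replay inside a learning algorithm. Zheng et al. (2026, Theorem 4) assume uniform ergodicity and include the change of the state distribution. Their bias bound is linear in the sum of the step-sizes used since a sample was recorded, which plays the role of $\delta$. Montenegro et al. (2026) handle data-dependent parameters by martingale concentration and covering, as we will. Their setting is episodic, and they assume that the trajectory weights have bounded variance.

A third line corrects the state distribution with the ratios of preceding actions (Precup et al., 2001). The closest work to ours is that of Hu & Wager (2023), from which we take the finite window of ratios. Suppose the ratios are at most $\bar w$ and the chain contracts by a factor $\kappa$ per step. They prove that the minimax error of evaluating a fixed policy in a partially observed process has the exponent $1/(2+\ln\bar w/\ln(1/\kappa))$. This gives no rate for Gaussian policies, where $\bar w=\infty$. For policies with bounded score, $\ln\bar w$ is in general of order $\delta$. In our exponent its place is taken by a quantity of order $\delta^2$.

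### 1.1. Contribution

Below, $b$ is the truncation threshold, $q$ is the decay factor of the traces, $M_2$ bounds the Hessian of the log-policy, and $\kappa$ is the mixing rate. Put

$$u=\delta\sqrt{\frac{M_2}{2\ln(1/\kappa)}},\qquad \xi=\begin{cases}2+2u^2&\text{for }u\le1,\\ (1+u)^2&\text{for }u\ge1.\end{cases}\tag{1}$$

- The bound $c\delta^2$ is replaced by $c\,\delta\, b^{-\sqrt{2\ln(1/q)/M_2}\,/\delta}$, for the same estimator and under the same assumptions. A Gaussian policy attains this order (Proposition 2).
- A windowed estimator has exponentially small bias relative to the steady-state direction. The bias is $O(b^{-1/(u^2+2u)})$ with the original range, and $O(v^{-1/(\xi-2)})$ with second moment $O(v)$ (Proposition 4).
- The mean replay update is within $N^{-1/\xi}$ of the steady-state direction, up to logarithms and uniformly in the parameters. It is asymptotically unbiased even when the whole history is replayed (Propositions 5 and 6).
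- The last three exponents cannot be improved by other estimators, even for fully observed problems with finitely many states (Propositions 7 and 8, and Section 5.4).

Section 2 states the assumptions and Section 3 defines the estimators. Section 4 analyzes them. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Problem Formulation

Consider a Markov Decision Process with states $s_j$, actions $a_j$ and rewards $r_j=r(a_j,s_{j+1})$. A policy is a family of positive densities $\pi(\cdot\,;s,\theta)$ with $\theta\in\Re^{n_\theta}$. Let $\mathcal F_j$ contain everything that has happened before $a_j$ is drawn. The action $a_j$ is drawn from $\pi(\cdot\,;s_j,\theta_j)$, where $\theta_j$ is any $\mathcal F_j$-measurable vector. We write $E_\theta$ for the expectation when all actions are drawn with the vector $\theta$, and $[\,\cdot\,]$ for an indicator.

We adopt the scheme of sequential Actor-Critics of Wawrzyński (2009). A visit to $s_i$ moves the policy vector along

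$$\sum_{k\ge0}q^kY_{i,k},\qquad Y_{i,k}=G_i(\theta,\upsilon)\,z_{i,k}(\theta,\upsilon),\qquad q=\alpha\rho,$$

where $\alpha,\rho\in(0,1)$ and $\upsilon$ is the critic vector. The vector $G_i$ is a function of $s_i,a_i$. The scalar $z_{i,k}$ is a function of $k$ and $s_{i+k},a_{i+k},r_{i+k},s_{i+k+1}$. It may also depend on $a_{i+k+1}$, in which case we set $\chi=1$; otherwise $\chi=0$. The critic updates have the same form, so all results apply to them too.

The direction at a state and the *steady-state direction* are

$$\phi(s,\theta,\upsilon)=\sum_{k\ge0}q^kE_\theta(Y_{i,k}\mid s_i=s),\qquad \bar\phi(\theta,\upsilon)=\int\phi(s,\theta,\upsilon)\,\mu_\theta(\mathrm ds),$$

where $\mu_\theta$ is the stationary distribution of states. The second of these is the drift of the sequential algorithm. We use the following assumptions.

**(A1)** $\|Y_{i,k}\|\le M$.

**(A2)** The policy is $(M_1,M_2)$-regular. That is, $\ln\pi(a;s,\theta)$ is twice differentiable in $\theta\in\Re^{n_\theta}$, the trace of the Fisher information is at most $M_1$, and the eigenvalues of $\nabla^2_\theta\ln\pi$ lie in $[-M_2,M_2]$.

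**(A3)** For some $C\ge1$ and $\kappa\in(q,1)$, the state transition kernel under $\theta$ satisfies $|P_\theta^n(s,A)-\mu_\theta(A)|\le C\kappa^n$ for all $s$, $A$ and $n\ge0$.

Assumptions (A1) and (A2) are those of Wawrzyński (2009). Assumption (A3) is needed only for statements about $\bar\phi$. The condition $\kappa>q$ can always be met by increasing $\kappa$.

Until Section 4.4, the vectors $\theta,\upsilon$ are fixed and $\|\theta-\theta_j\|\le\delta$ for all $j$, with $\delta>0$. We abbreviate

$$\sigma=\sqrt{M_2}\,\delta,\qquad \eta=\ln(1/\kappa),\qquad\text{so that}\quad \sigma^2/2=\eta u^2 .$$

All our examples use the *Gaussian setting*. Here the policy $\pi(\cdot\,;s,\vartheta)$ is $\mathcal N(\sqrt{M_2}\,\vartheta^{(1)},1)$, the current vector is $\theta=0$, and $\theta_j=(-\delta,0,\dots,0)$. The recorded actions are thus independent $\mathcal N(-\sigma,1)$, while the current policy is $\mathcal N(0,1)$. Assumption (A2) holds whenever $M_1\ge M_2$. The standard normal tail is denoted by $Q$. It satisfies

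$$c\,e^{-x^2/2}/(1+x)\le Q(x)\le e^{-x^2/2}\qquad(x\ge0).\tag{2}$$

Positive constants $c,c'$ may change from line to line.

## 3. Experience Replay

Let $w_j=\pi(a_j;s_j,\theta)/\pi(a_j;s_j,\theta_j)$, and let $K$ be drawn independently with $P(K\ge k)=\rho^k$. The *randomized-truncated estimator* of Wawrzyński (2009) is

$$\widehat\phi_i=\sum_{k=0}^K\alpha^kY_{i,k}\min\{L_k,b\},\qquad L_k=\prod_{j=i}^{i+k+\chi}w_j .\tag{3}$$

All its products begin at the instant $i$, so they leave the distribution of $s_i$ uncorrected. We extend each product backwards to a common length $h$. The *windowed estimator* is

$$\widetilde\phi_i=\sum_{k=0}^{\min\{K,\,h-1-\chi\}}\alpha^kY_{i,k}\min\{W_{i+k+\chi},b\},\qquad W_l=\prod_{j=l-h+1}^{l}w_j .\tag{4}$$

An empty sum is zero. Both estimators have norm at most $bM/(1-\alpha)$. Estimator (4) uses only the transitions $i-h+1,\dots,i+h-1$ and needs no model of the environment.

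Number the transitions in the database by $1,\dots,N$. One replay step draws $K$, draws $i$ uniformly from $I=\{h,\dots,N-h+1\}$, and moves the parameters along (4). Given the whole past, its mean direction is

$$\Phi_N(\theta,\upsilon)=\frac1{|I|}\sum_{i\in I}Z_i,\qquad Z_i=\sum_{k=0}^{h-1-\chi}q^kY_{i,k}\min\{W_{i+k+\chi},b\}.\tag{5}$$

## 4. Properties of the Estimators

We first bound all moments of the density ratios. We then analyze (3) and (4) at fixed parameters, and finally (5) at parameters that depend on the data.

### 4.1. Importance Sampling with Regular Distributions

Let $L=w_l\cdots w_{l+n-1}$, and let $f$ be a bounded function of $s_l,a_l,\dots,a_{l+n-1},s_{l+n}$. Conditioning on $\mathcal F_{l+n-1},\dots,\mathcal F_l$ in turn gives

$$E(Lf\mid\mathcal F_l)=E_\theta(f\mid s_l).\tag{6}$$

The next proposition shows that regularity makes the moments of $L$ no larger than in the Gaussian setting. It is a parametric counterpart of the known fact that a density with bounded log-Hessian has a sub-Gaussian score (see Altschuler & Chewi, 2024).

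**Proposition 1.** *Under (A2), for all $p\ge1$,*

$$E(L^p\mid\mathcal F_l)\le e^{np(p-1)\sigma^2/2},\qquad E\big((L-1)_+\mid\mathcal F_l\big)\le\sigma\sqrt n .$$

*Proof:* Condition on $\mathcal F_j$ and put $g_x(a)=\pi(a;s_j,\theta_j+x(\theta-\theta_j))$. By (A2), the function $x\mapsto\ln g_x(a)+\sigma^2x^2/2$ is convex. At $x=p$ it therefore lies above the line through its values at $0$ and $1$. This reads

$$g_1(a)^p\,g_0(a)^{1-p}\le e^{p(p-1)\sigma^2/2}\,g_p(a).$$

Since $g_p$ is a density, integration gives $E(w_j^p\mid\mathcal F_j)\le e^{p(p-1)\sigma^2/2}$. Successive conditioning proves the first claim.

As $L$ has conditional mean $1$, the case $p=2$ yields

$$E\big((L-1)_+\mid\mathcal F_l\big)=\tfrac12E\big(|L-1|\mid\mathcal F_l\big)\le\min\Big\{1,\tfrac12\sqrt{e^{n\sigma^2}-1}\Big\}\le\sigma\sqrt n .$$

The last step uses $e^x-1\le2x$ on $[0,1]$. ■

### 4.2. Exact Order of the Bias of the Randomized-Truncated Estimator

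We can now sharpen Proposition 5 of Wawrzyński (2009). The upper bound uses an exponential supermartingale, as in Lundberg's inequality of ruin theory.

**Proposition 2.** *Assume (A1) and (A2). Let $b>1$ and $\tau_0=\sqrt{2\ln(1/q)}$. For every $\delta>0$,*

$$\big\|E(\widehat\phi_i\mid\mathcal F_i)-\phi(s_i,\theta,\upsilon)\big\|\le\frac{M\sqrt b\,(1+1/\tau_0)}{q^2(1-q)^2}\;\sigma\, b^{-\tau_0/\sigma}.$$

*In the Gaussian setting, with $Y_{i,k}$ equal to a constant vector of length $M$, the left side is at least $cM\sigma b^{-\tau_0/\sigma}$ for all small $\delta$. Here $c>0$ depends only on $q$.*

*Proof:* All expectations are conditional on $\mathcal F_i$. By (6), the bias is the norm of $\sum_kq^kE\,Y_{i,k}(L_k-b)_+$. It is therefore at most $MS$, where

$$S=\sum_{k\ge0}q^kE(L_k-b)_+ .$$

Equality holds in the stated example.

*Upper bound.* Let $\lambda>0$ solve $\lambda(\lambda+1)\sigma^2=\tau_0^2$. By Proposition 1, $q^{k+1+\chi}L_k^{1+\lambda}$ is a nonnegative supermartingale with mean at most $1$. Let $T$ be the first $k$ with $L_k>b$. Optional stopping gives

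$$E\,q^TL_T^{1+\lambda}[T<\infty]\le q^{-2}.$$

The terms of $S$ with $k<T$ vanish. For $j\ge0$ we have

$$(L_{T+j}-b)_+\le(L_T-b)+L_T\,(L_{T+j}/L_T-1)_+ .$$

Given the history that determines $T$ and $L_T$, the last factor has mean at most $\sigma\sqrt j$. Since $L_T>b$, we have $L_T\le b^{-\lambda}L_T^{1+\lambda}$. Bernoulli's inequality gives $L_T-b\le b^{-\lambda}L_T^{1+\lambda}/(1+\lambda)$. Hence

$$S\le q^{-2}b^{-\lambda}\sum_{j\ge0}q^j\Big(\frac1{1+\lambda}+\sigma\sqrt j\Big).$$

Both $\sum_jq^j$ and $\sum_jq^j\sqrt j$ are at most $(1-q)^{-2}$, and $\lambda+\frac12\ge\tau_0/\sigma$. The upper bound follows.

*Lower bound.* Put $n=k+1+\chi$ and $y=1+(\ln b)/\sigma$. Under the current policy, $\ln L_k\sim\mathcal N(n\sigma^2/2,n\sigma^2)$. Restricting to the event $\ln L_k\ge\sigma y$ gives

$$E(L_k-b)_+=E_\theta(1-b/L_k)_+\ge(1-e^{-\sigma})\,Q(y/\sqrt n).$$

Let $n_0=y/\tau_0$. For small $\delta$ we have $\sigma\le1$ and $n_0\ge4$, so $[n_0,n_0+\sqrt{n_0}]$ contains at least $\sqrt{n_0}/2$ integers $n$. Each of them satisfies $y/\sqrt n\le\tau_0\sqrt{n_0}$ and

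$$\frac{n\tau_0^2}2+\frac{y^2}{2n}=\tau_0y+\frac{\tau_0^2(n-n_0)^2}{2n}\le\tau_0y+\frac{\tau_0^2}2 .$$

By (2) and $q^k\ge e^{-n\tau_0^2/2}$, each contributes at least $c\sigma e^{-\tau_0y}/\sqrt{n_0}$ to $S$. Summation gives $S\ge c'\sigma b^{-\tau_0/\sigma}$. ■

The truncation bias is thus far smaller than $\delta^2$, but the bias caused by the old states can be of order $\delta$. For example, take the Gaussian setting with $s_{j+1}=[a_j>0]$, a constant unit vector $G_i$, and $z_{i,k}=Ms_{i+k}$. Then, for $i\ge2$,

$$\|E\phi(s_i,\theta,\upsilon)-\bar\phi\|=M\big(\tfrac12-Q(\sigma)\big).$$

By Proposition 2, $\|E\widehat\phi_i-\bar\phi\|$ is of order $\delta$ as well. The window removes this term.

### 4.3. Bounds for Variance and Bias of the Windowed Estimator

A longer window forgets more of the old state distribution, but its product is truncated more often. The following proposition balances the two effects.

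**Proposition 3.** *Assume (A1)–(A3). Let $p>1$, $h\ge0$ and $b\ge\kappa^{-h(pu^2+1/(p-1))}$. Conditionally on $\mathcal F_{i-h+1}$,*

$$\|E\widetilde\phi_i-\bar\phi\|\le c_0\kappa^h,\qquad c_0=\frac{2M}{\kappa}\Big(\frac C{\kappa-q}+\frac1{1-q}\Big).$$

*If $p\le2$, then $E\|\widetilde\phi_i\|^2$ and $E\|Z_i\|^2$ are both at most $b\kappa^hM^2/(1-\alpha)^2$.*

*Proof:* Fix $0\le k\le h-1-\chi$ and write $W=W_{i+k+\chi}$. This window starts at $l=i+k+\chi-h+1$, and $i-h+1\le l\le i$. Proposition 1 and the condition on $b$ give

$$b^{1-p}E(W^p\mid\mathcal F_l)\le b^{1-p}\kappa^{-hp(p-1)u^2}\le\kappa^h.\tag{7}$$

Since $(W-b)_+\le b^{1-p}W^p$, truncation changes the mean of $WY_{i,k}$ by at most $M\kappa^h$.

By (6), $E(WY_{i,k}\mid\mathcal F_l)=E_\theta(Y_{i,k}\mid s_l)$. By (A3), this differs from the stationary mean of $Y_{i,k}$ by at most $2MC\kappa^{i-l}\le2MC\kappa^{h-2-k}$. The terms of $\bar\phi$ with $k\ge h-\chi$ have total norm at most $M\kappa^{h-1}/(1-q)$. The bias is therefore at most

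$$M\sum_{k\ge0}q^k\big(\kappa^h+2C\kappa^{h-2-k}\big)+\frac{M\kappa^{h-1}}{1-q}\le c_0\kappa^h .$$

For $p\le2$ we have $\min\{W,b\}^2\le b^{2-p}W^p$, whose mean is at most $b\kappa^h$ by (7). Minkowski's inequality applied to (4) and (5) completes the proof. ■

The best choice of $p$ depends on whether the range or the variance is prescribed.

**Proposition 4.** *Assume (A1)–(A3). The following hold for every $\delta>0$, conditionally on $\mathcal F_{i-h+1}$.*

*(a) Given $b>1$, let $h=\lfloor\ln b/(\eta(u^2+2u))\rfloor$. Then*

$$\|\widetilde\phi_i\|\le\frac{bM}{1-\alpha},\qquad\|E\widetilde\phi_i-\bar\phi\|\le\frac{c_0}\kappa\,b^{-1/(u^2+2u)}.$$

*(b) Given $v>1$, let $h=\lfloor\ln v/(\eta(\xi-2))\rfloor$ and $b=\kappa^{-h(\xi-1)}$. Then*

$$E\|\widetilde\phi_i\|^2\le\frac{vM^2}{(1-\alpha)^2},\qquad\|E\widetilde\phi_i-\bar\phi\|\le\frac{c_0}\kappa\,v^{-1/(\xi-2)}.$$

*Proof:* Apply Proposition 3. For (a), take $p=1+1/u$, so that $pu^2+1/(p-1)=u^2+2u$. For (b), take $p=\min\{2,1+1/u\}$, so that

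$$pu^2+1/(p-1)=\xi-1\tag{8}$$

and $b\kappa^h=\kappa^{-h(\xi-2)}\le v$. In both cases, rounding $h$ down costs at most a factor $1/\kappa$. ■

For $M_2\delta^2\le2\eta$, the bias bound in (b) equals

$$\frac{c_0}{\kappa}\exp\Big(-\frac{\ln(1/\kappa)\,\ln v}{M_2\,\delta^2}\Big).$$

The accompanying variance bound is exactly that of Wawrzyński (2009, Proposition 4) for the threshold $\sqrt v$.

### 4.4. Parameters That Depend on the Database

In the algorithm, $\theta$ and $\upsilon$ are computed from the transitions being replayed. The conditional bias of a replay step is then $\Phi_N-\bar\phi$ at a data-dependent point. We bound it uniformly, under one more assumption.

**(A4)** All $\theta_j$ lie in a fixed set $\Theta$ of diameter at most $\delta$, and $\Upsilon$ is a bounded set of critic vectors. Assumptions (A1) and (A3) hold on $\Theta\times\Upsilon$ with common constants. On this set the $Y_{i,k}$ are Lipschitz in $(\theta,\upsilon)$, with a common constant.

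The diameter $\delta$ need not be small.

**Proposition 5.** *Assume (A2) and (A4). Let $1\le h\le N/8$, $b\ge\kappa^{-h(\xi-1)}$ and $\varepsilon\in(0,1)$. With probability at least $1-\varepsilon$,*

$$\sup_{\Theta\times\Upsilon}\|\Phi_N-\bar\phi\|\le c\Big(\kappa^h+\frac{bh\ln(N/\varepsilon)}N\Big),$$

*where $c$ does not depend on $N,h,b,\varepsilon$ or on the rule that selects the $\theta_j$. In particular, for large $N$, the choice $h=\lfloor\ln N/(\eta\xi)\rfloor$, $b=\kappa^{-h(\xi-1)}$ gives the bound*

$$c\,N^{-1/\xi}\,\ln N\,\ln(N/\varepsilon).$$

*Proof:* *A fixed point.* Fix $(\theta,\upsilon)$ and split $I$ into residue classes modulo $2h$. Each class has $n\ge N/(4h)$ elements. Since $Z_i$ is $\mathcal F_{i+h}$-measurable, the vectors $Z_i-E(Z_i\mid\mathcal F_{i-h+1})$ are martingale differences along each class. Their norms are at most $cb$. By Proposition 3 and (8), their conditional second moments are at most $cb\kappa^h$, and

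$$\|E(Z_i\mid\mathcal F_{i-h+1})-\bar\phi\|\le c_0\kappa^h .$$

We use the inequality of Freedman (1975). If real martingale differences are bounded in absolute value by $R$, and their conditional variances sum to at most $V$, then their sum exceeds $y>0$ with probability at most $\exp(-y^2/(2V+2Ry))$. Thus, with probability at least $1-2e^{-x}$, a given coordinate of the average difference in a given class has absolute value at most

$$c\big(\sqrt{b\kappa^hx/n}+bx/n\big)\le c'\big(\kappa^h+bhx/N\big).$$

*A net.* Let $r=\varepsilon N^{-2}$ and let $d$ be the dimension of $(\theta,\upsilon)$. The set $\Theta\times\Upsilon$ contains an $r$-net with at most $(c/r)^d$ points. Take $x=c\ln(N/\varepsilon)$ with $c$ large. A union bound over points, classes and coordinates proves the claim on the net, with probability at least $1-\varepsilon/2$.

*Continuity of $\Phi_N$.* By the bound on the Fisher information and Markov's inequality, with probability at least $1-\varepsilon/2$,

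$$\max_{j\le N}\|\nabla_\theta\ln\pi(a_j;s_j,\theta_j)\|\le\sqrt{2NM_1/\varepsilon}.$$

On this event each $\ln w_j$ is Lipschitz on $\Theta$ with constant $\sqrt{2NM_1/\varepsilon}+M_2\delta$. The map $y\mapsto\min\{e^y,b\}$ is $b$-Lipschitz. Hence the values of $\Phi_N$ at points within distance $r$ differ by at most $cbh\,r\sqrt{N/\varepsilon}\le cbh/N$.

*Continuity of $\bar\phi$.* Fix a state $s$ and put $\Psi=\sum_{k<h}q^kE_\theta(Y_{h+1,k}\mid s_1=s)$. By (A3), $\|\Psi-\bar\phi\|\le c\kappa^h$ on $\Theta\times\Upsilon$. The function $\Psi$ involves at most $2h+1$ transitions. By the second claim of Proposition 1, their laws under $\theta$ and $\theta'$ are within $\sqrt{(2h+1)M_2}\,\|\theta-\theta'\|$ in total variation. So the values of $\bar\phi$ at points within distance $r$ differ by at most $c(\kappa^h+r\sqrt h)$.

The last two steps extend the bound from the net to $\Theta\times\Upsilon$. ■

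We now apply this to the running algorithm. Let $N_t$, $\nu(t)$ and $\beta_t$ be the database size, the number of replay steps and the step-size at time $t$, all nonrandom.

**Proposition 6.** *Assume (A2) and (A4), and let the algorithm keep its parameters in $\Theta\times\Upsilon$. Suppose that, for some $\varepsilon_0>0$,*

$$t^{2\varepsilon_0}\le N_t\le t,\qquad\sum_t\nu(t)\beta_t^2t^{2\varepsilon_0}<\infty .$$

*For large $t$, use (4) with $b_t=t^{\varepsilon_0}$ and $h_t=\lfloor\ln b_t/(\eta(\xi-1))\rfloor$. Then each replay direction is the sum of $\bar\phi$ at the current parameters, a martingale difference, and a remainder. Almost surely, the remainder is $O(t^{-\varepsilon_0/(\xi-1)})$, and the series of martingale differences weighted by the step-sizes converges.*

*Proof:* The remainder is $\Phi_{N_t}-\bar\phi$. Apply Proposition 5 with $\varepsilon=t^{-2}$, and then the Borel–Cantelli lemma. For all large $t$, the remainder is at most

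$$c\big(t^{-\varepsilon_0/(\xi-1)}+t^{-\varepsilon_0}\ln^2t\big).$$

The first term dominates because $\xi>2$. The martingale differences $\widetilde\phi_i-\Phi_{N_t}$ have norm at most $cb_t$. Their weighted partial sums are therefore bounded in $L^2$ and converge almost surely. ■

These are the usual conditions on bias and noise under which stochastic approximation follows its drift (Kushner & Yin, 1997). Here the drift is that of the sequential algorithm, even if $N_t=t$ and the stored policies remain far from the current one.

## 5. Lower Bounds

In this section an *estimator* is any possibly randomized function of $N$ consecutive transitions. It may use the whole description of the problem except the transition probabilities. We work in the Gaussian setting, with $M_1\ge M_2$ and with $\Theta$ the segment from $\theta_j$ to $\theta$.

The proofs use the two-point and second-moment methods (Tsybakov, 2009). A hidden counter with random resets appears in the lower bound of Hu & Wager (2023). Our counter advances on large deviations of blocks of actions, so its mixing is supplied partly by the actions and partly by independent resets. The best division between the two yields the two cases of (1).

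### 5.1. A Family of Hard Problems

Let $\tau=\sqrt{2\eta}$. Fix $\varepsilon>0$ and a level $x\in(0,\tau]$. For an integer $m$, put

$$\omega=e^{-m(\tau^2-x^2)/2}.$$

Round actions down to a finite grid that includes $-\infty$. Call a block of $m$ actions *good* if its rounded actions sum to at least $mx$. Let $g$ and $g'$ be the probabilities of a good block under the current and the recorded policy, respectively.

The unrounded actions of a good block also sum to at least $mx$. As the grid becomes finer and wider, $g$ tends to $Q(x\sqrt m)$. By (2), we can choose $m$, and then the grid, depending only on $\varepsilon,\kappa,x$, so that

$$\kappa^{m(1+\varepsilon)}\le g\omega\le\kappa^m.\tag{9}$$

On a good block, the ratio of the recorded density to the current density is at most $e^{-m(x\sigma+\sigma^2/2)}$. Hence

$$g'\le g\,e^{-m(x\sigma+\sigma^2/2)}\le e^{-m(x+\sigma)^2/2}.\tag{10}$$

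The problem has two further parameters: an integer $J\ge1$ and an amplitude $y\in[0,1]$. Put $H=mJ$. The dynamics are as follows.

- Step $j$ is a *success* if the block $a_{j-m+1},\dots,a_j$ is good and an independent coin, with heads probability $\omega$, shows heads.
- The counter is $D_j=\min\{D_{j-m}+1,J\}$ after a success, and $D_j=0$ otherwise.
- A sign $\zeta_j\in\{-1,1\}$ is drawn afresh with mean $y[D_j=J]$. The reward is $r_j=M\zeta_j$.
- The state $s_{j+1}$ consists of the last $m$ rounded actions, the last $m$ counters, and $\zeta_j$. Initially the stored actions are $-\infty$, the counters are $0$, and the sign is $1$.

The state space is finite. Let $G_i$ be a constant unit vector $G$, and let $z_{i,k}=r_{i+k}$. Then (A1) holds, and $Y_{i,k}$ does not depend on the parameters.

To verify (A3), run two copies from different states for $n\ge2m$ steps, with the same actions and coins. From step $m$ on they have the same successes. Within a residue class modulo $m$, their counters agree from the first failure at a step $j\ge m$ onwards.

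Each class has at least $n/m-2$ steps in $[m,n]$. These steps use disjoint blocks, so they succeed independently. Under any parameter in $\Theta$, each succeeds with probability at most $e^{-mx^2/2}\omega=\kappa^m$. The final states can therefore be coupled to differ with probability at most $m\kappa^{n-2m}$. For $n<2m$ this bound is trivial. Thus (A3) holds on $\Theta$ with

$$C=m\kappa^{-2m},$$

which depends on neither $J$ nor $y$. So (A4) holds too.

The event $D_j=J$ means that the steps $j,j-m,\dots,j-(J-1)m$ are all successes. Consequently,

$$\bar\phi=\frac{My}{1-q}\,(g\omega)^J\,G.\tag{11}$$

### 5.2. Bounded Estimators

The first lower bound corresponds to Proposition 4(a).

**Proposition 7.** *For every $\varepsilon>0$ there are $C$ and $c>0$, depending only on $\varepsilon$ and $\kappa$, with the following property. Let $\delta>0$, $N\ge1$ and $B\ge M$. Every estimator with norm at most $B$ has, on some problem satisfying (A1)–(A4), bias relative to $\bar\phi$ at least*

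$$cM\,(4BN/M)^{-(1+\varepsilon)/(u^2+2u)}.$$

*Proof:* Take $x=\tau$, so that $\omega=1$. Inequality (10) becomes $g'\le g\kappa^{m(u^2+2u)}$. Let $J$ be the least positive integer with

$$4BN\kappa^{H(u^2+2u)}\le M .$$

Compare the problems with $y=0$ and $y=1$. Their data can be coupled to agree unless some counter reaches $J$, which has probability at most $Ng'^J$. The two means of the estimator thus differ by at most $2BNg'^J\le Mg^J/2$. By (11), the two targets differ by at least $Mg^J$. One of the two biases is therefore at least $Mg^J/4$.

Finally, $g^J\ge\kappa^{H(1+\varepsilon)}$ by (9), and minimality of $J$ gives $\kappa^H\ge\kappa^m(4BN/M)^{-1/(u^2+2u)}$. ■

### 5.3. Arbitrary Estimators

The second lower bound corresponds to Proposition 5, and it holds already for a single fixed $\theta$. To keep the problem fully observed, we conceal the counters behind random labels. This device is known from lower bounds for problems with rich observations (Sekhari et al., 2021).

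**Proposition 8.** *For all $\delta,\varepsilon>0$ there is $C$ such that, for all large $N$, every estimator $\check\phi$ satisfies*

$$P\big(\|\check\phi-\bar\phi\|\ge N^{-1/\xi-\varepsilon}\big)\ge\tfrac13$$

*on some finite-state problem satisfying (A1)–(A4).*

*Proof:* Take $x=\min\{\sigma,\tau\}$. In both cases of (1),

$$(x+\sigma)^2/2+\tau^2-x^2=\eta\xi .$$

Hence (10) gives $g'\omega^2\le\kappa^{m\xi}$. Let $J$ be the least positive integer with $N\kappa^{H\xi}\le1/10$. We compare the amplitudes $y=0$ and $y=H^{-1/2}$.

*Separation.* We have $H=O(\ln N)$ and $\kappa^H\ge\kappa^m(10N)^{-1/\xi}$. By (9) and (11), the two targets differ by at least $MH^{-1/2}\kappa^{H(1+\varepsilon)}$. Since $\xi>2$, this exceeds $2N^{-1/\xi-\varepsilon}$ for large $N$.

*Actions and signs.* Let $P_0$ and $P_1$ be the laws of $(a_j,\zeta_j)_{j\le N}$ for the two amplitudes. Under $P_0$ the signs are fair, mutually independent, and independent of the actions. With $y=H^{-1/2}$,

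$$\frac{\mathrm dP_1}{\mathrm dP_0}=E_{\rm coins}\prod_{j\le N}\big(1+y\zeta_j[D_j=J]\big).$$

Let $D_j'$ be the counters obtained from the same actions and an independent set of coins. Put $A_j=\{D_j=D_j'=J\}$. Squaring and averaging over the signs gives

$$E_0\Big(\frac{\mathrm dP_1}{\mathrm dP_0}\Big)^2=E\prod_{j\le N}\big(1+[A_j]/H\big).$$

The event $A_j$ is empty for $j<H$. Otherwise it depends only on the actions and coins of the steps $j-H+1,\dots,j$, and has probability $(g'\omega^2)^J\le\kappa^{H\xi}$. Events whose indices are congruent modulo $H$ are thus independent. Hölder's inequality over the $H$ residue classes, together with $(1+1/H)^H\le e$, bounds the last expectation by

$$\prod_{j\le N}\big(1+(e-1)P(A_j)\big)^{1/H}\le e^{2N\kappa^{H\xi}}\le e^{1/5}<\tfrac54 .$$

By the Cauchy–Schwarz inequality, $P_0$ and $P_1$ are within $1/4$ in total variation.

*Concealing the counters.* Let $\mathcal D=\{0,\dots,J\}^m$ and $R=24N^2$. A *decoder* is a map from a fixed set of $R|\mathcal D|$ labels onto $\mathcal D$, with all preimages of size $R$. Given a decoder, replace the counter vector in each new state by a label drawn uniformly from its preimage. The initial state carries one extra label, which stands for the zero vector.

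A label determines the counters, so each decoder defines a fully observed finite problem. Formula (11) is unchanged. So is the coupling of Section 5.1, since equal counter vectors can be given equal labels.

Now draw the decoder uniformly at random, and condition on the unlabelled trajectory. The joint law of the $N$ new labels is invariant under permutations of the label set. Two given labels coincide with probability at most $1/R$. This law is therefore within $N^2/R=1/24$, in total variation, of the uniform law $U$ on sequences of distinct labels.

It follows that the two laws of the complete data, averaged over decoders, are within $1/24$ of $P_0\otimes U$ and $P_1\otimes U$, respectively. Their distance is at most $1/4+2/24=1/3$.

*Conclusion.* Any test between these two averaged laws has error probabilities that sum to at least $2/3$. An estimate with error below $N^{-1/\xi-\varepsilon}$ identifies the amplitude. Hence, for some amplitude and some decoder, the error is at least $N^{-1/\xi-\varepsilon}$ with probability at least $1/3$. ■

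### 5.4. Discussion

The exponents in Propositions 4 and 5 hold for every $C$, and the tuning of (4) does not use $C$. For each fixed $\delta$, no larger exponents hold for every $C$:

- For Proposition 5, this is Proposition 8.
- For Proposition 4(a), apply Proposition 7 with $B=bM/(1-\alpha)$ and let $b\to\infty$. This covers all estimators that read $b^{o(1)}$ transitions. Estimator (4) reads $O(\ln b)$.
- For Proposition 4(b), suppose an estimator reads $v^{o(1)}$ transitions and has, uniformly over problems and initial states, second moment $O(v)$ and bias $O(v^{-\lambda})$. Average it over disjoint stretches of the database, with $v=N^{1/(2\lambda+1)}$. The centered terms are martingale differences, so the root mean square error is at most $N^{-\lambda/(2\lambda+1)+o(1)}$. Proposition 8 then forces $\lambda\le1/(\xi-2)$.

Proposition 7 also separates bounded range from bounded variance as $\delta\to0$. An estimator with fixed range that reads a number of transitions polynomial in $1/\delta$ has worst-case bias at least $\exp(-O(\delta^{-1}\ln\delta^{-1}))$. It cannot reach the rate $e^{-c/\delta^2}$ of Proposition 4(b).

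These results have limits. In the lower bounds, $C$ grows as $\varepsilon\to0$, so the best exponent for one prescribed $C$ is not determined here. The number of states grows with $N$, and faster rates are possible when the state space is small or has known structure. Tuning (4) requires upper bounds on $\kappa$ and $M_2\delta^2$. Finally, (A1) is inherited from the original analysis and excludes unbounded $G_i$.

## 6. Conclusions

Under its original assumptions, the randomized-truncated estimator has worst-case bias of exact order $\delta e^{-c/\delta}$, in place of the known bound $O(\delta^2)$. Its larger error comes from the distribution of the replayed states. In uniformly ergodic problems, a window of density ratios makes this error exponentially small as well, without increasing the bound on the variance. The same estimator remains asymptotically unbiased when the parameters are trained on the replayed data and the stored policies stay far from the current one. Its mean update approaches the steady-state direction at the rate $N^{-1/\xi}$, up to logarithms, and no estimator attains a larger exponent on all such problems.
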